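\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{R_T^d}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{Minimax Dynamic Regret without Lipschitz Continuity, for Every Profile of Loss Ranges and Path Variations above the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization when the only assumption on each loss is that it is convex and has a finite range (its supremum minus its infimum). The ranges may differ arbitrarily between rounds, and each becomes known only after the decision. The feasible set lies in $\reals^N$, has diameter at most $D$ and contains a ball of radius $r$. For every list of ranges arriving in an unknown order, and every bound $P\ge D$ on the comparator's path variation, we determine the minimax dynamic regret up to absolute constants, in the worst case over such sets when $D\ge 4r$. It is the sum of the $k$ largest ranges, for an explicit $k$. A single deterministic algorithm attains it without prior knowledge of the ranges or of $P$.

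It follows that second-order dynamic regret bounds do not carry over from subgradient norms to ranges. If the squared ranges of $T$ rounds sum to at most $T$, and $D\le P\le DT$, the minimax regret on any fixed feasible set, even an interval, has order $P^{1/3}T^{2/3}$ rather than $\sqrt{PT}$. The rate $\sqrt{PT}$ is attainable again if each range is announced just before the decision. For $P<D$ our bounds leave an additive gap. We make no claim of computational efficiency.
\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
Many sequential problems in control, signal processing and resource allocation can be posed as online convex optimization \cite{Zinkevich}. In round $t$ a learner selects a point $x_t$ of a convex set and is then charged $f_t(x_t)$ for a convex function $f_t$. When the environment drifts, the total charge is compared with that of a moving sequence $\{x_t^*\}_{t=1}^T$. The difference is the \emph{dynamic regret}, and the difficulty of a comparator is measured by its \emph{path variation} $P_*=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$.

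For uniformly Lipschitz losses, the optimal dynamic regret has order $\sqrt{(1+P_*)T}$ \cite{Ader}. Gokcesu and Kozat \cite{GK} set out to cover general convex losses, including those with no Lipschitz constant. On a set of diameter $D$ they obtain the second-order guarantee
\begin{equation}\label{eq:GK}
O\Big(\sqrt{D(D+P_*)\textstyle\sum_{t}\|g_t\|^2}\Big)
\end{equation}
against all comparators at once, where $g_t$ is a subgradient at the learner's decision. Related gradient-adaptive guarantees appear in \cite{Cutkosky20,JC22}.

Without Lipschitz continuity, however, \eqref{eq:GK} depends on where the learner happens to stand, and it can be arbitrarily large on harmless losses. Suppose that a fraction $x\in[0,1]$ of a resource is bought at price $a_t>0$ and yields the utility $b_t\sqrt{x}$, with $b_t>0$. The loss $a_tx-b_t\sqrt{x}$ varies by at most $a_t+b_t$, while its derivative is unbounded. A measure of size that belongs to the loss itself is its \emph{range}
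\[
\omega_t=\sup f_t-\inf f_t .
\]
For a linear loss on an interval, $\omega_t=D\|g_t\|$. It is therefore natural to expect that \eqref{eq:GK} remains true with $\omega_t$ in place of $D\|g_t\|$, at least in a fixed dimension. For static comparators this holds up to a logarithm, by continuous exponential weights \cite{Cover,Bubeck}. We show that it fails by a polynomial factor for moving comparators, and we find the correct rate.

Most work beyond Lipschitz losses imposes another condition on the subgradients. Examples are relative or Riemannian continuity \cite{ABM,ZPSH}, linear growth of the subgradients \cite{JC23}, and moment bounds on gradient noise \cite{Aggarwal}. For the logarithmic loss of portfolio selection, the dynamic regret is known up to logarithmic factors \cite{UDP}. Uniformly bounded non-Lipschitz losses have been studied for static regret under bandit feedback \cite{FKM,HeZhang}. The standard device, from \cite{FKM}, is to shrink the feasible set until the losses become Lipschitz. Together with \eqref{eq:GK} it gives a rate of $P_*^{1/4}T^{3/4}$ for $P_*\ge D$, which is not optimal in any fixed dimension.

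\subsection{Contributions}
Let the feasible set lie in $\reals^N$, have diameter at most $D$ and contain a ball of radius $r$. Write $S_k$ for the sum of the $k$ largest ranges. Let $k_P$ be the smallest $k\in\{1,\ldots,T\}$ such that
\begin{equation}\label{eq:kP}
k\,\frac{S_k}{S_T}\ \ge\ \frac{P}{r}\,\min\Big\{\sqrt N,\ \frac Dr\cdot\frac{S_T}{S_k}\Big\},
\end{equation}
and let $k_P=T$ if there is no such $k$. Our main result, Theorem \ref{thm:main}, states that for $P\ge D\ge 4r$ the minimax dynamic regret against path variation $P$, in the worst case over feasible sets, is
\[
\Theta(S_{k_P}).
\]
The constants are absolute, and the statement holds for every list of ranges. The lower bound applies to randomized learners that know $P$ and the list, but not its order. The upper bound is attained by one deterministic learner that knows neither.

The theorem yields the minimax rate under every moment condition. If $\sum_t\omega_t^q\le T$ with $q>1$, and again $P\ge D\ge4r$, the worst-case rate is
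\begin{equation}\label{eq:moment}
T\,\min\bigg\{1,\ \Big(\frac{\sqrt N P}{rT}\Big)^{\frac{q-1}{2q-1}},\ \Big(\frac{DP}{r^2T}\Big)^{\frac{q-1}{3q-2}}\bigg\}.
\end{equation}
Consider the second-order case $q=2$ on any fixed feasible set. The static regret is $O(\sqrt{T\log T})$. Allowing the comparator to travel just one diameter raises the minimax regret to order $T^{2/3}$. If the learner is told $\omega_t$ before choosing $x_t$, the regret falls to $O(\sqrt T)$. Neither effect occurs for linear losses. When the dimension is unrestricted, the exponent of $T$ becomes $3/4$.

The upper bound rests on one observation. Shrinking a decision towards an interior point produces a \emph{negative} regret term that is linear in $\|g_t\|$, so it cancels any stability cost that is also linear in $\|g_t\|$. We obtain such a cost from the functional Steiner point of a work function. That point was introduced for convex body chasing by Sellke \cite{Sellke}, who also noted that it can be run on truncated linearizations. A randomly perturbed work function was used in one dimension by Andrew et al.\ \cite{Andrew}, and our comparison of shifted perturbations follows Kalai and Vempala \cite{KV}. To remove prior knowledge we use the recursive mixture of \cite{GK}, and we let deeper levels ignore more rounds. Rare events near the boundary, which drive our lower bound, also appear in the portfolio lower bound of \cite{UDP}.

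\subsection{Organization}
Section \ref{sec:problem} defines the problem. Section \ref{sec:base} gives two base algorithms and the lower bounds. Section \ref{sec:universal} builds the universal algorithm and derives the minimax rates. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Problem Description}\label{sec:problem}
The feasible set $\K\subset\reals^N$ is compact and convex. It has Euclidean diameter at most $D$ and contains the ball of radius $r>0$ around a known point $c$. In particular $D\ge2r$. In round $t=1,\ldots,T$ the learner chooses $x_t\in\K$. It then observes a convex function $f_t:\K\to\reals$ whose range $\omega_t$ is finite. The dynamic regret against $x_1^*,\ldots,x_T^*\in\K$ is
\[
\Reg=\sum_{t=1}^T f_t(x_t)-f_t(x_t^*).
\]
Every learner satisfies $\Reg\le\sum_t\omega_t$.

Our algorithms choose only interior points of $\K$, where subgradients exist. For $g_t\in\partial f_t(x_t)$, the \emph{truncated linearization} is
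\[
\ell_t(v)=\max\{g_t^\top(v-x_t),\,-\omega_t\}.
\]
Convexity and the definition of $\omega_t$ give
\begin{equation}\label{eq:trunc}
-\omega_t\le\ell_t(v)\le f_t(v)-f_t(x_t)\le\omega_t\qquad\text{for all }v\in\K .
\end{equation}

A \emph{profile} is a list $w_1\ge\dots\ge w_T\ge0$ with $w_1>0$. A loss sequence \emph{obeys} $w$ if its $j$-th largest range is at most $w_j$ for every $j$. From now on $S_k=w_1+\dots+w_k$, and $k_P$ is defined by \eqref{eq:kP}. The minimax dynamic regret is
\[
V(\K,w,P)=\inf_{\text{learners}}\ \sup\ \E[\Reg].
\]
The supremum is over loss sequences that obey $w$ and comparators with $P_*\le P$. The learners may randomize and may depend on $\K$, $w$ and $P$. Our algorithms are deterministic, so their guarantees also hold for adaptively chosen losses.

We use one standard fact about exponential weights \cite[Ch.~2]{CBL}. Suppose that the losses of $n$ experts in round $t$ lie in an interval of length $\omega_t$. With uniform initial weights and rate $\gamma>0$, the cumulative weighted loss exceeds the cumulative loss of any expert by at most
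\begin{equation}\label{eq:hedge}
\frac{\ln n}{\gamma}+\frac{\gamma}{8}\sum_t\omega_t^2 .
\end{equation}

\section{Learning with Shrunk Decisions}\label{sec:base}
Both base algorithms maintain a point $y_t\in\K$ and play
\begin{equation}\label{eq:shrink}
x_t=\frac{y_t+\beta_t c}{1+\beta_t},\qquad\beta_t>0 .
\end{equation}
The next lemma shows that this step earns a gain whenever the subgradient is large compared with the range.

\begin{lemma}\label{lem:shrink}
Every $g_t\in\partial f_t(x_t)$ satisfies
\[
\beta_t\,(r\|g_t\|-\omega_t)\ \le\ g_t^\top(y_t-x_t)\ \le\ \omega_t .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:trunc}, $g_t^\top(v-x_t)\le\omega_t$ on $\K$. Taking $v=y_t$ gives the second inequality. Maximizing over the ball of radius $r$ around $c$ gives $g_t^\top(x_t-c)\ge r\|g_t\|-\omega_t$. Since $y_t-x_t=\beta_t(x_t-c)$, the first inequality follows.
\end{proof}

In this section $z\in\K$ is a starting point. We consider comparators that satisfy
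\begin{equation}\label{eq:Phat}
\|x_1^*-z\|+P_*\le\hat P .
\end{equation}

\subsection{Shrunk Projected Subgradient Descent}
\noindent\textbf{Algorithm 1.} Fix $M>0$ and $0<\beta\le1$. Set $y_1=z$ and $\eta=\beta^2r^2/M$. In each round, play \eqref{eq:shrink} with $\beta_t=\beta$ and update $y_{t+1}=\Proj_{\K}(y_t-\eta g_t)$.

\begin{theorem}\label{thm:descent}
If $\omega_t\le M$ for all $t$, then under \eqref{eq:Phat} Algorithm 1 satisfies
\[
\Reg\le\frac{D\hat PM}{\beta^2r^2}+\beta\sum_{t=1}^T\omega_t .
\]
\end{theorem}

The stability cost of descent is quadratic in $\|g_t\|$, which causes the factor $\beta^{-2}$. The next algorithm saves one power of $\beta$ at the price of a dependence on the dimension.

\subsection{Shrunk Steiner Point of the Work Function}
\noindent\textbf{Algorithm 2.} Fix $\lambda>0$, and define continuous functions on $\K$ by
\[
\Psi_1(u)=\lambda\|u-z\|,\qquad
\Psi_{t+1}(u)=\min_{v\in\K}\big\{\Psi_t(v)+\ell_t(v)+\lambda\|u-v\|\big\}.
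\]
Let $Y_t(\theta)$ be the maximizer of $\theta^\top u-\Psi_t(u)$ over $u\in\K$. In round $t$, play \eqref{eq:shrink} with
\[
y_t=\E\,[Y_t(\theta)],\qquad\theta\text{ uniform on the ball }\{\|\theta\|\le\lambda\}.
\]

This is well defined. The function $\Psi_t^*(\theta)=\max_{u\in\K}\{\theta^\top u-\Psi_t(u)\}$ is finite and convex on $\reals^N$, and every maximizer is a subgradient of it. Hence, for almost every $\theta\in\reals^N$, the maximizer is unique and equals $\nabla\Psi_t^*(\theta)$.

\begin{theorem}\label{thm:steiner}
If $\beta_t\ge\sqrt N\,\omega_t/(\lambda r)$ for all $t$, then under \eqref{eq:Phat} Algorithm 2 satisfies
\[
\Reg\le\lambda\hat P+\sum_{t=1}^T\beta_t\,\omega_t .
\]
\end{theorem}

\subsection{Optimal Parameters}
Define
\[
\varphi(\hat P,M,\Omega)=\min\bigg\{\Big(\frac{\sqrt N\hat PM\Omega}{r}\Big)^{1/2},\ \Big(\frac{D\hat PM\Omega^2}{r^2}\Big)^{1/3}\bigg\}.
\]

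\begin{corollary}\label{cor:agent}
For all $\hat P,M,\Omega>0$ and $z\in\K$, there is a deterministic algorithm, which we call an \emph{agent}, with the following property. On every loss sequence of any length with $\omega_t\le M$ and $\sum_t\omega_t\le\Omega$, its regret under \eqref{eq:Phat} is at most $2\varphi(\hat P,M,\Omega)$.
\end{corollary}
\begin{proof}
Put $\beta=\varphi(\hat P,M,\Omega)/\Omega$. If $\beta>1$, always play $c$. Otherwise, if the first term of $\varphi$ is the smaller, run Algorithm 2 with $\beta_t=\beta$ and $\lambda=\sqrt NM/(\beta r)$. In the remaining case, run Algorithm 1. Each of the two terms in Theorem \ref{thm:steiner}, or in Theorem \ref{thm:descent}, is then at most $\beta\Omega$.
\end{proof}

The agent must shrink in every round as though the range were $M$. A learner that is warned of each range can avoid this, and it obtains a bound of the same shape as \eqref{eq:GK}.

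\begin{corollary}\label{cor:announced}
Suppose that $\omega_t$ is announced before $x_t$ is chosen, and that bounds $P\ge P_*$ and $\Sigma\ge\sum_t\omega_t^2$, with $\Sigma>0$, are known. Then Algorithm 2 can be tuned so that
\[
\Reg\le2\sqrt{\sqrt N\,(D+P)\,\Sigma/r}.
\]
\end{corollary}
\begin{proof}
Take $\beta_t=\sqrt N\omega_t/(\lambda r)$, or $\beta_t=1$ if $\omega_t=0$. Theorem \ref{thm:steiner} gives the bound $\lambda(D+P)+\sqrt N\Sigma/(\lambda r)$. Minimize over $\lambda$.
\end{proof}

\subsection{Minimax Dynamic Regret Lower Bounds}
Without such a warning, an adversary can use the small ranges to draw the learner towards the boundary. It spends the large ranges, at random times, on losses that are steep only near that boundary. A comparator escapes each steep loss by a very short move.

\begin{theorem}\label{thm:lower}
Let $w$ be any profile and let $P\ge0$.
\begin{enumerate}
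\item[(a)] Let $\K$ be any feasible set, with diameter exactly $D$. Let $k_P^\circ$ be the smallest $k$ with $kS_k/S_T\ge2P/D$, or $T$ if there is none. Then
\[
V(\K,w,P)\ge S_{k_P^\circ}/64 .
\]
\item[(b)] For every $N\ge1$ and $D\ge4r$, there is a feasible set $\K$, depending only on $N$, $r$ and $D$, such that
\[
V(\K,w,P)\ge S_{k_P}/192 .
\]
\end{enumerate}
\end{theorem}

\section{Universal Regret for Unknown Ranges and Path Variations}\label{sec:universal}
An agent can handle arbitrary ranges by ignoring the rounds with $\omega_t>M$, each of which costs at most $\omega_t$. The best threshold $M$ depends on both the profile and the comparator. We now adapt to both at the cost of a constant factor.

\subsection{Recursive Mixture with Nested Thresholds}
As in \cite{GK}, we arrange agents for increasing path variations along a chain of two-expert mixtures. If every link paid separately for a large range, the regret would grow with the length of the chain. We therefore nest the sets of ignored rounds, so that a large range is paid for only once.

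\medskip
\noindent\textbf{Algorithm 3.} Fix an integer $I$ with $8^I\ge T$. The horizon is used for nothing else. There are levels $i=0,\ldots,I$.
\begin{enumerate}
\item \emph{Epochs.} While $\sum_{\tau<t}\omega_\tau=0$, set $\Omega_t=0$ and play $c$. Afterwards, let $\Omega_t$ be the smallest number $4^j$, $j\in\mathbb Z$, that is at least this sum. An \emph{epoch} is a maximal interval on which $\Omega_t$ has a constant value $\Omega>0$. Everything below is reset when an epoch begins.

\item \emph{Thresholds.} Write $\varphi_i(M)=\varphi(8^iD,M,\Omega)$. Let $E_t(M)$ be the sum of the ranges that exceed $M$ among the rounds of the epoch before $t$. Set
\[
M_{t,i}=\min\big\{M\in\{0\}\cup\{8^{-j}\Omega:j=0,1,\ldots\}\ :\ E_t(M)\le\varphi_i(M)\big\}.
\]
A \emph{run} of level $i$ is a maximal interval of the epoch on which $M_{t,i}$ is constant.

\item \emph{Restarts.} When a run with threshold $M>0$ begins, level $i$ starts a new agent with parameters $(8^iD,M,\Omega)$ and $z=c$. It also starts a new two-expert exponential weights mixer with rate $1/\sqrt{M\Omega}$. During a run with $M=0$, the agent outputs $c$ and the mixer uses equal weights.

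\item \emph{Decisions.} Let $x_t^i$ be the decision of agent $i$, and let $p_{t,i}$ be the weight that mixer $i$ gives to it. Put
\[
x_t^{(I)}=x_t^I,\qquad x_t^{(i)}=p_{t,i}\,x_t^i+(1-p_{t,i})\,x_t^{(i+1)}\quad(i<I),
\]
and play $x_t=x_t^{(0)}$.

\item \emph{Updates.} Level $i$ \emph{accepts} round $t$ if $0<\omega_t\le M_{t,i}$. In that case its agent is updated with $f_t$. For $i<I$, its mixer is updated with the losses $f_t(x_t^i)$ and $f_t(x_t^{(i+1)})$. A level that does not accept the round updates neither.
\end{enumerate}

The minimum in step 2 exists. The value $M=\Omega$ always qualifies, because no earlier range exceeds $\Omega$. If $E_t(0)=0$, then $M=0$ qualifies, and otherwise all sufficiently small values fail. The threshold $M_{t,i}$ is nondecreasing in $t$ within an epoch and nonincreasing in $i$. Hence a round accepted by level $i$ is accepted by all the levels $0,\ldots,i$.

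\begin{theorem}\label{thm:universal}
For every sequence of convex losses with finite ranges, every comparator sequence and every $M>0$, Algorithm 3 satisfies
\[
\Reg\ \le\ 39\sum_{t:\,\omega_t>M}\omega_t\ +\ 708\,\varphi\Big(D+P_*,\ M,\ \sum_{t=1}^T\omega_t\Big).
\]
\end{theorem}

\begin{remark}
The proofs use only that $\omega_t$ is an upper bound on the range. By \eqref{eq:trunc}, the function $\ell_t/2$ has range at most $\omega_t$, and $f_t(x_t)-f_t(v)\le\ell_t(x_t)-\ell_t(v)$. We may therefore run Algorithm 3 on the losses $\ell_t/2$. This doubles the bound and reduces the feedback to one subgradient and the number $\omega_t$ per round.
\end{remark}

\subsection{Minimax Optimality for Every Profile}
\begin{theorem}\label{thm:main}
Let $w$ be any profile and let $P\ge D$. On every feasible set, Algorithm 3 satisfies
\[
\Reg\le1041\,S_{k_P}
\]
for all losses that obey $w$ and all comparators with $P_*\le P$. If also $D\ge4r$, then
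\[
\frac{S_{k_P}}{192}\ \le\ \sup_{\K}V(\K,w,P)\ \le\ 1041\,S_{k_P},
\]
where the supremum is over the feasible sets with parameters $N$, $r$ and $D$.
\end{theorem}
\begin{proof}
If no $k$ satisfies \eqref{eq:kP}, then $\Reg\le S_T=S_{k_P}$. Otherwise put $k=k_P$ and $M=S_k/k\ge w_k$. The ranges that exceed $M$ sum to at most $S_k$. Condition \eqref{eq:kP} says that
\[
\frac{\sqrt NP}{r}\le\frac{kS_k}{S_T}\qquad\text{or}\qquad\frac{DP}{r^2}\le\frac{kS_k^2}{S_T^2}.
\]
Substituting into the first or the second term of $\varphi$, respectively, gives
\begin{equation}\label{eq:balance}
\varphi(P,M,S_T)\le S_k .
\end{equation}
Since $D+P_*\le2P$, Theorem \ref{thm:universal} yields $\Reg\le(39+708\sqrt2)S_k\le1041S_k$. The lower bound is Theorem \ref{thm:lower}(b).
\end{proof}

\subsection{Second-Order and Other Moment Conditions}
For $1<q<\infty$, let $V_q(\K,P)$ be the minimax dynamic regret over all loss sequences with $\sum_t\omega_t^q\le T$. For $q=\infty$ the condition is $\max_t\omega_t\le1$, and exponents are read as their limits. Other budgets follow by scaling the losses.

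\begin{corollary}\label{cor:moment}
Let $1<q\le\infty$ and $P\ge D$.
\begin{enumerate}
\item[(a)] If $D\ge4r$, then $\sup_{\K}V_q(\K,P)$ equals \eqref{eq:moment} up to absolute constants.
\item[(b)] For every feasible set $\K$ with diameter exactly $D$,
\[
V_q(\K,P)=\Theta\Big(T\min\Big\{1,\ \Big(\frac{P}{DT}\Big)^{\frac{q-1}{2q-1}}\Big\}\Big),
\]
with constants that depend only on $N$ and $D/r$.
\end{enumerate}
Algorithm 3 attains these rates for all $q$ and all $P\ge D$ simultaneously.
\end{corollary}

For $q=2$ and $P\le DT$, part (b) gives the order $(P/D)^{1/3}T^{2/3}$. Thus no learner, on any feasible set, can guarantee \eqref{eq:GK} with $\omega_t$ in place of $D\|g_t\|$, even up to logarithmic factors. Corollary \ref{cor:announced} shows that the obstacle is the learner's ignorance of the current range.

\begin{remark}
For $\beta_t=\beta\le1$, Lemma \ref{lem:shrink} implies $\|g_t\|\le2\omega_t/(\beta r)$. Inserting this into \eqref{eq:GK} and paying $\beta\sum_t\omega_t$ for the shrinkage gives $O((DP/r^2)^{1/4}T^{3/4})$ for $q\ge2$ and $P\ge D$. By \eqref{eq:moment}, this classical approach is optimal for $q=2$ in unrestricted dimension. Its exponent of $T$ is too large when $q>2$, and also when the dimension is fixed.
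\end{remark}

\subsection{Path Variations below the Diameter}
Theorem \ref{thm:lower} holds for every $P\ge0$. For $P<D$, locating the first comparator can cost more than tracking the sequence, and we match the lower bound only up to an additive term.

\begin{theorem}\label{thm:small}
For every feasible set, every profile and every $P\ge0$,
\[
V(\K,w,P)\le4S_{k_P}+\sqrt{\frac N2\,\ln\Big(1+\frac{2\sqrt N\,TD}{r}\Big)\sum_{t=1}^Tw_t^2}.
\]
\end{theorem}

The last term has the form of the classical static bound. Indeed, the usual analysis of continuous exponential weights \cite{Bubeck} gives static regret at most $\gamma^{-1}N\ln T+\frac\gamma8\sum_t\omega_t^2+\frac1T\sum_t\omega_t$. Hence $V_2(\K,0)=O(\sqrt{NT\ln(2T)})$, whereas $V_2(\K,D)$ has order $T^{2/3}$ on every fixed set.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax dynamic regret of general convex losses for every profile of ranges, when $P\ge D\ge4r$ and in the worst case over feasible sets. It is the sum of the $k_P$ largest ranges, and one algorithm attains it for all profiles and all such $P$. Through $S_T$, the answer depends on the plain sum of the small ranges, however little they contribute to the sum of squares. This is why a second-order bound on the ranges leads to the exponent $2/3$ on a fixed set.

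Three questions remain open. We have not found the exact rate for every profile when $P<D$. The dependence on $N$ and $D/r$ is tight for the worst feasible set, but particular sets may be easier. Finally, Algorithm 2 averages the solutions of convex programs that involve the whole history, and we do not know whether its guarantee can be reached at a cost comparable to that of subgradient descent.

\appendix

\subsection*{Proof of Theorem \ref{thm:descent}}
We begin with the usual descent analysis \cite{Zinkevich,GK}. Projection does not increase distances to points of $\K$, so
\[
g_t^\top(y_t-x_t^*)\le\frac{\|y_t-x_t^*\|^2-\|y_{t+1}-x_t^*\|^2}{2\eta}+\frac\eta2\|g_t\|^2 .
\]
We also have $\|y_{t+1}-x_{t+1}^*\|^2-\|y_{t+1}-x_t^*\|^2\le2D\|x_{t+1}^*-x_t^*\|$ and $\|z-x_1^*\|^2\le2D\|z-x_1^*\|$. Summing over $t$ gives
\[
\sum_tg_t^\top(y_t-x_t^*)\le\frac{D\hat P}{\eta}+\frac\eta2\sum_t\|g_t\|^2 .
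\]
Lemma \ref{lem:shrink} implies $r\|g_t\|\le\omega_t(1+1/\beta)\le2M/\beta$. By the choice of $\eta$, and by the same lemma again,
\[
\frac\eta2\|g_t\|^2\le\beta r\|g_t\|\le g_t^\top(y_t-x_t)+\beta\omega_t .
\]
Therefore $\Reg\le\sum_tg_t^\top(x_t-x_t^*)\le D\hat P/\eta+\beta\sum_t\omega_t$. \qed

\subsection*{Proof of Theorem \ref{thm:steiner}}
All expectations are over $\theta$ uniform on the ball of radius $\lambda$. Let $\Phi_t=\E[\Psi_t^*(\theta)]$. For $\|\theta\|\le\lambda$ and $v\in\K$, the function $u\mapsto\theta^\top u-\lambda\|u-v\|$ is maximized at $u=v$. It follows that $\Psi_1^*(\theta)=\theta^\top z$, so $\Phi_1=0$. It also follows that
\begin{equation}\label{eq:conj}
\Psi_{t+1}^*(\theta)=\max_{v\in\K}\{\theta^\top v-\Psi_t(v)-\ell_t(v)\}\qquad(\|\theta\|\le\lambda).
\end{equation}

\emph{Step 1: the update is controlled by a shift of $\theta$.} Fix $\theta$ in the ball such that the maximizer $y=Y_t(\theta-g_t)$ is unique. This holds for almost every $\theta$. Let $v$ attain the maximum in \eqref{eq:conj}. We claim that $\ell_t(v)\ge\ell_t(y)$.

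This is clear if $v=y$. Otherwise write $F(u)=\theta^\top u-\Psi_t(u)$ and $L(u)=g_t^\top(u-x_t)$. The definitions of $y$ and $v$ give
\[
F(y)-L(y)>F(v)-L(v),\qquad F(v)-\ell_t(v)\ge F(y)-\ell_t(y).
\]
Adding them gives $\ell_t(y)-L(y)>\ell_t(v)-L(v)\ge0$. So the truncation is active at $y$, and $\ell_t(y)=-\omega_t\le\ell_t(v)$. This proves the claim. Since $F(v)\le\Psi_t^*(\theta)$, taking expectations in \eqref{eq:conj} yields
\begin{equation}\label{eq:step1}
\Phi_{t+1}\le\Phi_t-\E\big[\ell_t(Y_t(\theta-g_t))\big].
\end{equation}

\emph{Step 2: the cost of the shift is linear in $\|g_t\|$.} Let $\nu_N$ be the volume of the unit ball of $\reals^N$, with $\nu_0=1$. On each line parallel to $g_t$, the part of the ball that is not covered by its translate by $-g_t$ has length at most $\|g_t\|$. The total variation distance between the laws of $\theta$ and $\theta-g_t$ is therefore at most
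\[
\frac{\nu_{N-1}}{\nu_N}\cdot\frac{\|g_t\|}{\lambda}\le\frac{\sqrt N\,\|g_t\|}{2\lambda}.
\]
Here we used $\nu_0/\nu_1=1/2$. For $N\ge2$, we used $\nu_{N-1}/\nu_N\le\sqrt{(N+1)/(2\pi)}\le\sqrt N/2$, which follows from $\Gamma(s+\frac12)\le\sqrt s\,\Gamma(s)$.

By \eqref{eq:trunc}, the function $\ell_t(Y_t(\cdot))$ takes values in an interval of length $2\omega_t$. Hence
\begin{equation}\label{eq:step2}
\E\big[\ell_t(Y_t(\theta-g_t))\big]\ge\E\big[\ell_t(Y_t(\theta))\big]-\frac{\sqrt N\,\omega_t\|g_t\|}{\lambda}.
\end{equation}

\emph{Step 3: the shrinkage pays for the shift.} Since $\ell_t\ge L$, Lemma \ref{lem:shrink} gives
\[
\E\big[\ell_t(Y_t(\theta))\big]\ge g_t^\top(y_t-x_t)\ge\beta_tr\|g_t\|-\beta_t\omega_t .
\]
By assumption $\beta_tr\ge\sqrt N\omega_t/\lambda$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this shows that $\Phi_{t+1}\le\Phi_t+\beta_t\omega_t$. Thus $\Phi_{T+1}\le\sum_t\beta_t\omega_t$.

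\emph{Step 4: the comparator.} Put $x_{T+1}^*=x_T^*$. The recursion for $\Psi_t$ gives
\[
\Psi_{t+1}(x_{t+1}^*)\le\Psi_t(x_t^*)+\ell_t(x_t^*)+\lambda\|x_{t+1}^*-x_t^*\|,
\]
so $\Psi_{T+1}(x_T^*)\le\lambda\hat P+\sum_t\ell_t(x_t^*)$. Because $\E[\theta]=0$, we have $\Phi_{T+1}\ge-\Psi_{T+1}(x_T^*)$. By \eqref{eq:trunc},
\[
\Reg\le-\sum_t\ell_t(x_t^*)\le\lambda\hat P+\Phi_{T+1}\le\lambda\hat P+\sum_t\beta_t\omega_t ,
\]
as claimed. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}
We construct a random loss sequence and a comparator, independently of the learner. A lower bound on the expected regret then holds for at least one realization. In both parts we will choose an affine function $h$ that maps $\K$ onto $[0,1]$. Let $\bar k$ denote $k_P^\circ$ in part (a) and $k_P$ in part (b).

\emph{A degenerate case.} Let the first loss be $w_1h$ or $w_1(1-h)$ with equal probabilities, and let all other losses be zero. The expected regret against the best fixed point is $w_1/2$. If $\bar k=1$ or $w_1\ge S_T/2$, this is at least $S_{\bar k}/4$, and we are done.

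We may therefore assume that $\bar k\ge2$ and $w_1<S_T/2$. Put
\[
k=\bar k-1,\qquad s=S_k/S_T .
\]
Then $S_k\ge S_{\bar k}/2$, and $k$ violates the inequality that defines $\bar k$.

\emph{The random losses.} Form two disjoint lists from the positive entries of the profile. The \emph{steep list} consists of the $w_j$ with $j\le k$ odd. It has at most $\lceil k/2\rceil$ entries, and their sum is at least $S_k/2$. The \emph{linear list} consists of all $w_j$ with $j$ even. Its sum is at least $(S_T-w_1)/2\ge S_T/4$.

Let $0<\epsilon\le s$. For $j\ge1$, let $h_j^{+}$ and $h_j^{-}$ be affine functions that are nonnegative on $\K$ and satisfy $h_j^++h_j^-=2h$. Let $\zeta_1,\zeta_2,\ldots$ be independent uniform signs.

As long as both lists have unused entries, a round proceeds as follows. Let $a$ be the first unused entry of the steep list, say its $j$-th entry. Let $b$ be the first unused entry of the linear list. Put $\pi=\epsilon b/(a+\epsilon b)$ and, using a fresh coin, set
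\[
f_t=\begin{cases}
a\,\max\{0,\ 1-h_j^{\zeta_j}/\epsilon\}&\text{with probability }\pi,\text{ which uses up }a,\\
b\,h&\text{with probability }1-\pi,\text{ which uses up }b.
\end{cases}
\]
Once either list is exhausted, all further losses are zero. Each loss is convex, and its range is at most the entry that it uses up. So the process ends within $T$ rounds, and the sequence obeys $w$.

Let $H$ and $U$ be the sums of the used entries of the steep and the linear list, respectively. In each active round $\pi a=\epsilon(1-\pi)b$, so $\E[H]=\epsilon\,\E[U]$. At the end one list is exhausted, so
\[
H+\epsilon U\ge\min\{S_k/2,\ \epsilon S_T/4\}=\epsilon S_T/4 .
\]
Consequently
\begin{equation}\label{eq:H}
\E[H]=\epsilon\,\E[U]\ge\epsilon S_T/8 .
\end{equation}

In an active round, condition on the past losses and on $x_t$. The sign $\zeta_j$ is still uniform, so the learner's conditional expected loss is at least
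\[
\pi a\big(1-h(x_t)/\epsilon\big)+(1-\pi)\,b\,h(x_t)=\pi a .
\]
This is the conditional expected increment of $H$. Hence every learner has expected total loss at least $\E[H]$.

\emph{Part (a).} Let $u,v\in\K$ be at distance $D$, and set $h(x)=(v-u)^\top(x-u)/D^2$. For $x\in\K$, the inequality $\|x-v\|\le D$ implies $h(x)\ge0$, and $\|x-u\|\le D$ implies $h(x)\le1$. Take $h_j^\pm=h$ and $\epsilon=s/4$.

Let the comparator be $u+\epsilon(v-u)$ in the rounds with a steep loss, and $u$ in all other rounds. Its total loss is zero. Since $ks<2P/D$, its path variation is at most $2k\epsilon D=ksD/2<P$. By \eqref{eq:H}, the expected regret is at least $S_k/32\ge S_{\bar k}/64$.

\emph{Part (b).} For $N=1$, apply part (a) to an interval of length $2r$, for which $k_P^\circ=k_P$. Now let $N\ge2$. After a dilation we may assume that $r=1$. Write $x=(\xi_0,\xi_1,\ldots,\xi_{N-1})$ and $c=(3/2,0,\ldots,0)$, and define
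\[
\K=\Big\{x:\ \max_{i\ge1}|\xi_i|\le\xi_0\le3,\quad\|x-c\|\le D/2\Big\}.
\]
This set has diameter at most $D$. It contains the unit ball around $c$, because $3/(2\sqrt2)>1$. Since $D\ge4$, it contains $0$ and $2c$, so $h(x)=\xi_0/3$ maps it onto $[0,1]$.

Let $\mu=\min\{\sqrt N,D/s\}$, so that $ks<P\mu$. Put $m=\lceil\mu^2/2\rceil$. As $2\le\mu^2\le N$, we have
\[
\mu^2/2\le m\le\mu^2\qquad\text{and}\qquad m\le N-1 .
\]
Split the steep list into consecutive blocks of $m$ entries. For $j=lm+i$ with $l\ge0$ and $1\le i\le m$, take $h_j^\pm(x)=(\xi_0\pm\xi_i)/3$. Set $\epsilon=s/6$.

While the first unused steep entry belongs to block $l$, let the comparator be
\[
\frac s4\,\big(1,\ \zeta_{lm+1},\ldots,\zeta_{lm+m},\ 0,\ldots,0\big).
\]
It stays in place after the last active round. This point lies in $\K$, because its squared distance from $c$ is at most
\[
\frac94+\frac{s^2m}{16}\le\frac94+\frac{D^2}{16}\le\frac{D^2}{4}.
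\]
The comparator moves at most $(\lceil k/2\rceil-1)/m\le k/(2m)$ times, each time by at most $s\sqrt m/2$. Its path variation is therefore at most
\[
\frac{ks}{4\sqrt m}\le\frac{\sqrt2\,ks}{4\mu}<P .
\]

At the comparator, the current function $h_j^{\zeta_j}$ equals $\epsilon$, and $h$ equals $\epsilon/2$. So every steep loss vanishes there, and the comparator's total loss is $\epsilon U/2$. By \eqref{eq:H}, the expected regret is at least
\[
\E[H]-\frac\epsilon2\,\E[U]=\frac{\E[H]}{2}\ge\frac{S_k}{96}\ge\frac{S_{\bar k}}{192},
\]
which completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:universal}}
Fix the comparator and $M>0$. Let $m$ be the smallest level with $8^mD\ge D+P_*$. It exists because $D+P_*\le DT$, and it satisfies $8^mD\le8(D+P_*)$. By the triangle inequality, every subsequence of the comparator satisfies \eqref{eq:Phat} with $z=c$ and $\hat P=8^mD$.

Call round $t$ an \emph{overflow} if $\sum_{\tau\le t}\omega_\tau>\Omega_t$. An overflow is either the first round with a positive range or the last round of its epoch. The rounds before the first overflow have zero regret.

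\emph{Step 1: the thresholds of one epoch.} Fix an epoch with value $\Omega$, and relabel its non-overflow rounds as $1,\ldots,n$. Their ranges sum to at most $\Omega$. In Steps 1--3, runs are restricted to these rounds. From the definition of $\varphi$ and $D\ge r$, for $0\le M'\le\Omega$ we have
\begin{equation}\label{eq:phi}
\varphi_i(M')\ge2^i\sqrt{M'\Omega}\ge M',\qquad 2\varphi_i(M'/8)\le\varphi_i(M')\le3\varphi_i(M'/8).
\end{equation}
Let $\bar M_i=M_{n+1,i}$ be the threshold computed from all $n$ rounds, and put
\[
B=E_{n+1}(M)+\varphi_m(M).
\]
We claim that $\varphi_i(\bar M_i)\le3B$ for every $i\le m$. This is clear if $\bar M_i=0$. Otherwise $M'=\bar M_i/8$ does not qualify, so $\varphi_i(M')<E_{n+1}(M')$. If $M'\ge M$, this gives $\varphi_i(M')\le E_{n+1}(M)$. If $M'<M$, then $\varphi_i(M')\le\varphi_m(M)$. In both cases $\varphi_i(M')\le B$, and the claim follows from \eqref{eq:phi}.

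Different runs of level $i$ have different thresholds, all at most $\bar M_i$. By \eqref{eq:phi}, summing a geometric series gives
\begin{equation}\label{eq:runs}
\sum_{\text{runs of level }i}\varphi_i(\text{threshold of the run})\le6B\qquad(i\le m).
\end{equation}

\emph{Step 2: splitting the regret.} Put $d_{t,i}=f_t(x_t^{(i)})-f_t(x_t^{(i+1)})$ for $i<m$, and $d_{t,m}=f_t(x_t^{(m)})-f_t(x_t^m)$. If level $m$ accepts round $t$, then so do all earlier levels, and
\[
f_t(x_t)-f_t(x_t^*)=\sum_{i\le m}d_{t,i}+f_t(x_t^m)-f_t(x_t^*).
\]
Otherwise, let $j\le m$ be the first level that does not accept the round. No later level accepts it, and
\[
f_t(x_t)-f_t(x_t^*)=\sum_{i<j}d_{t,i}+f_t(x_t^{(j)})-f_t(x_t^*)\le\sum_{i<j}d_{t,i}+\omega_t .
\]
Let $A_i\subseteq\{1,\ldots,n\}$ be the set of rounds that level $i$ accepts. The regret of the $n$ rounds is then at most
\begin{equation}\label{eq:split}
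\sum_{i\le m}\sum_{t\in A_i}d_{t,i}\ +\ \sum_{t\in A_m}\big(f_t(x_t^m)-f_t(x_t^*)\big)\ +\ \sum_{t\notin A_m}\omega_t .
\end{equation}

\emph{Step 3: bounding the three sums.} A run with threshold zero accepts no round. In a run of level $i$ with threshold $M'>0$, the accepted rounds satisfy $\sum\omega_t^2\le M'\Omega$. By convexity, \eqref{eq:hedge} and \eqref{eq:phi}, their values $d_{t,i}$ sum to at most
\[
\Big(\ln2+\frac18\Big)\sqrt{M'\Omega}\le2^{-i}\varphi_i(M').
\]
This also holds for $i=m=I$, where $d_{t,I}=0$. By \eqref{eq:runs}, the first sum in \eqref{eq:split} is at most $\sum_{i\ge0}2^{-i}\cdot6B=12B$.

Within a run, agent $m$ sees exactly the accepted rounds. By Corollary \ref{cor:agent} and \eqref{eq:runs}, the second sum is also at most $12B$.

For the third sum, consider a run of level $m$ with threshold $M'$ and last round $t$. The ranges that it does not accept before round $t$ sum to at most $E_t(M')\le\varphi_m(M')$. Over all runs, these contribute at most $6B$.

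For the last round itself, put $M''=M_{t+1,m}$. Either $\omega_t\le M''$ or $\omega_t\le E_{t+1}(M'')$, and in both cases $\omega_t\le\varphi_m(M'')$. The value $M''$ is the threshold of the next run, or $\bar M_m$ if the run is the final one. So the last rounds contribute at most $6B+3B$.

In total, \eqref{eq:split} is at most $39B$. Since $\varphi_m(M)\le3\varphi(D+P_*,M,\Omega)$, the non-overflow rounds of the epoch have regret at most
\begin{equation}\label{eq:epoch}
39\,E_{n+1}(M)+117\,\varphi(D+P_*,M,\Omega).
\end{equation}

\emph{Step 4: summing over epochs.} We return to the original numbering of the rounds. An overflow round $t$ has regret at most $\omega_t\le\Omega_{t+1}$. Either $\omega_t>M$, or
\[
\omega_t\le\min\{M,\Omega_{t+1}\}\le\varphi(D+P_*,M,\Omega_{t+1}).
\]
Different overflows have different values of $\Omega_{t+1}$.

Let $W=\sum_{t\le T}\omega_t$. All positive values among $\Omega_1,\ldots,\Omega_{T+1}$ are powers of $4$ below $4W$. Dividing the last argument of $\varphi$ by $4$ at least halves $\varphi$. So the sum of $\varphi(D+P_*,M,\Omega)$ over the distinct values of $\Omega$ is at most
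\[
2\varphi(D+P_*,M,4W)\le6\varphi(D+P_*,M,W).
\]
Adding \eqref{eq:epoch} over the epochs, together with the overflows, gives
\[
\Reg\le39\sum_{t:\,\omega_t>M}\omega_t+6\,(117+1)\,\varphi(D+P_*,M,W),
\]
which is the stated bound. \qed

\subsection*{Proof of Corollary \ref{cor:moment}}
Put $\alpha=1/(q-1)$, with $\alpha=0$ for $q=\infty$. Put $Q=\sqrt NP/r$ and $A=DP/r^2$, both of which are at least $1$. Then \eqref{eq:moment} equals $T\delta$, where
\[
\delta=\min\big\{1,\ (Q/T)^{1/(2+\alpha)},\ (A/T)^{1/(3+\alpha)}\big\}.
\]

\emph{Upper bounds.} The moment condition implies $\sum_t\omega_t\le T$, which settles the case $\delta=1$. Otherwise apply Theorem \ref{thm:universal} with $M=\delta^{-\alpha}$. For finite $q$, the ranges above $M$ sum to at most $TM^{1-q}=T\delta$. For $q=\infty$ there are no such ranges. Either $Q=T\delta^{2+\alpha}$ or $A=T\delta^{3+\alpha}$, and in both cases $\varphi(P,M,T)\le T\delta$. Hence $\Reg\le1041\,T\delta$. This proves the upper bound in (a). It also proves the one in (b), because $Q=(\sqrt ND/r)(P/D)$.

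\emph{Lower bounds.} Since $\delta\ge T^{-1/(2+\alpha)}$, the integer $k=\lfloor T\delta^{1+\alpha}\rfloor$ lies in $\{1,\ldots,T\}$ and is at least $T\delta^{1+\alpha}/2$. Consider the profile whose first $k$ entries equal $\delta^{-\alpha}/2$ and whose other entries equal $1/2$.

Every sequence that obeys this profile meets the moment condition. This is clear for $q=\infty$. For finite $q$ we have $\alpha q=1+\alpha$, so
\[
\sum_tw_t^q\le2^{-q}\big(k\delta^{-1-\alpha}+T\big)\le T .
\]
Moreover, $T\delta/4\le S_k\le T\delta/2$ and $S_T\ge T/2$, so $S_k/S_T\le\delta$. For every $j<k$ it follows that
\[
j\,\frac{S_j}{S_T}<T\delta^{2+\alpha}\le Q,\qquad j\,\frac{S_j^2}{S_T^2}<T\delta^{3+\alpha}\le A .
\]
Thus $k_P\ge k$, and Theorem \ref{thm:lower}(b) gives the lower bound $T\delta/768$ in (a).

For (b), repeat the construction with $\delta=\min\{1,(P/(DT))^{1/(2+\alpha)}\}$. Then $jS_j/S_T<P/D$ for every $j<k$, so $k_P^\circ\ge k$. Theorem \ref{thm:lower}(a) gives the lower bound $T\delta/256$. \qed

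\subsection*{Proof of Theorem \ref{thm:small}}
If no $k$ satisfies \eqref{eq:kP}, then $V(\K,w,P)\le S_T=S_{k_P}$. Otherwise put $k=k_P$, $M=S_k/k$ and $\rho=r/(\sqrt NT)$. Let $Z$ be a maximal $\rho$-separated subset of $\K$. Every point of $\K$ is within distance $\rho$ of $Z$, and comparing volumes gives $|Z|\le(1+2D/\rho)^N$.

For each $z\in Z$, run the agent with parameters $(P+\rho,M,S_T)$ from the starting point $z$, and update it only when $\omega_t\le M$. For some $z$, condition \eqref{eq:Phat} holds for the comparator and for all its subsequences. The rounds with $\omega_t>M$ cost that agent at most $S_k$. By Corollary \ref{cor:agent}, the other rounds cost it at most
\[
2\varphi(P+\rho,M,S_T)\le2\sqrt2\,\max\{\varphi(P,M,S_T),\ \varphi(\rho,M,S_T)\}\le2\sqrt2\,S_k .
\]
The last step uses \eqref{eq:balance}, whose derivation holds for every $P\ge0$, and $\varphi(\rho,M,S_T)\le\sqrt{MS_T/T}\le w_1$. So this agent has regret at most $4S_k$.

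Finally, play the exponentially weighted average of the agents' decisions. By convexity and \eqref{eq:hedge} with the best rate, this adds at most $\sqrt{\frac12\ln|Z|\sum_tw_t^2}$ to the regret. \qed

\end{document}
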